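# RAFT: The Price of Misspecification in Strategic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the budget needed for Best Arm Identification (BAI) in strategic linear bandits when the linear model is only approximately correct. Each of $K$ arms knows its own feature vector and the latent vector, and may misreport in order to be selected. Its mean reward differs from the linear prediction by at most $\varepsilon$. If the arms disclosed their predictions honestly, a $\zeta$-optimal arm could be found with no pulls whenever $\varepsilon<\zeta/2$. We prove that at equilibrium, for every fixed ratio $\varepsilon/\zeta>0$ and in every dimension, the optimal budget is
$$\tilde\Theta\big(K^{1/\lceil \zeta/(2\varepsilon)\rceil}/\zeta^2\big).$$
The factor $Kd^2$ in the guarantee of Li and Zhong's MESHA can therefore be reduced to a root of $K$, and no further. The lower bound holds at every equilibrium of every algorithm. The upper bound holds at every equilibrium of a new algorithm, Rank-Adaptive sampling with a Forgiving Trigger (RAFT), which does not need to know $\varepsilon$. For sub-Gaussian misspecification of scale $s$, the optimal budget is $\tilde\Theta\big(\zeta^{-2}\max_{m\in\mathbb N}K^{1/m}e^{-\zeta^2/(8s^2m^2)}\big)$.

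## I. INTRODUCTION

Consider an employer who has one vacancy, $K$ applicants, and time for far fewer than $K$ interviews. Most applicants will never be seen, so the employer must rely on what they say about themselves. An applicant who knows that she would fail the interview can be persuaded to step aside, for instance by a small chance of being hired anyway. Real applicants, however, can predict their performance only approximately. One who is almost surely just below the bar may still prefer to try her luck. If there are many such applicants, they use up the interviews meant for the strong ones.

Li and Zhong [1] modeled this kind of hiring as BAI in strategic linear bandits. Arm $i$ knows its feature vector $x_i\in\mathbb R^d$ and the latent vector $\theta^*$, and its mean reward is exactly $\langle\theta^*,x_i\rangle$. Their algorithm MESHA samples every arm, because they found that design-based sampling lets suboptimal arms *starve* the best arm of pulls. Its guarantee requires a budget of order $Kd^2/\zeta^2$, up to logarithms. We ask how much of this cost is necessary, and find that the answer depends on the accuracy of the linear model. The dimension plays no role. On the other hand, an error of any fixed fraction of $\zeta$ produces a form of starvation that no algorithm can escape.

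### A. Literature Review

**Best Arm Identification.** Without features, Median Elimination finds a $\zeta$-optimal arm with probability $1-\delta$ using $O(K\zeta^{-2}\log(1/\delta))$ pulls [2]. Since it ignores reports, this bound also holds in our model, where it is the best previous bound we know. With honest features and exactly linear rewards, optimal design replaces $K$ by $d$, up to logarithms [3].

**Misspecified Linear Bandits.** With honest features and uniform error $\varepsilon$, Lattimore, Szepesvári and Weisz [4] obtain accuracy $O(\varepsilon\sqrt d)$ by examining $O(d\log\log d)$ arms. Their matching hard instances, adapted from Du et al. [5], rely on high dimension. Ours are one-dimensional, and their difficulty comes from incentives.

**Bandits with Strategic Arms.** Braverman et al. [6] study arms that withhold rewards. Kleine Buening et al. [7] study regret when arms misreport features, and use the grim trigger that MESHA adapts to BAI. None of [1], [6], [7] gives a lower bound on the BAI budget of arbitrary algorithms.

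**Allocation with Verification.** A principal without money can allocate a prize by checking the agents' claims [8]–[10]. Fotakis, Tzamos and Zampetakis [11] show that logarithmically many exact checks are necessary and sufficient for approximate welfare maximization. In these works agents know the quantity being checked. The closest information structure to ours is that of Khalfan [12], who characterizes optimal costly inspection, under a known prior, of an agent holding a noisy signal of its value. We study worst-case growth in the number of agents.

We borrow several devices. Lotteries that sustain incentives appear in [9], [10], [12], and a bounded penalty on the winner in [9]. A geometric prior is used for the lower bound of [11]. Sampling inversely to rank appears in [13], and leaving an agent's own report out of the rule it faces appears in [14].

### B. Contributions

- **The RAFT Algorithm.** RAFT samples arms inversely to the rank of their claims. We bound its failure probability at every Nash Equilibrium, for every log-concave bound on the tails of the misspecification (Theorem 3). The exactly linear model of [1] is a special case.

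- **A Lower Bound for All Algorithms.** We construct environments in which the strong arms are starved at every equilibrium of every algorithm with too small a budget (Theorem 6). No coordination among the arms is needed.

- **The Optimal Exponent of $K$.** The two bounds match for bounded and for sub-Gaussian errors (Corollaries 7 and 8). In both cases the exponent has infinitely many breakpoints, and it stays positive in regimes where honest arms would need no pulls.

## II. PROBLEM FORMULATION

### A. Underlying Dynamics

Logarithms are natural and $K\ge2$. A *tail profile* is a nonincreasing log-concave function $\Psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$. The main examples, for $u>0$, are the *bounded* profile $\Psi(u)=\mathbf 1(u\le\varepsilon)$ and the *sub-Gaussian* profile $\Psi(u)=e^{-u^2/(2s^2)}$.

**Definition 1 (Environment).** An environment consists of a vector $\theta^*\in\mathbb R^d$, a zero-mean $1$-sub-Gaussian noise law, and the laws of $K$ independent pairs $(x_i,\mu_i)$, with $\|\theta^*\|_2,\|x_i\|_2,|\mu_i|\le1$. The pairs need not be identically distributed. Let $y_i=\langle\theta^*,x_i\rangle$ be the *prediction* of arm $i$. The environment is *$\Psi$-misspecified* if
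$$\mathbb P\big(|\mu_i-y_i|\ge u\mid\mu_i\big)\le\Psi(u)\qquad\text{for all }i\text{ and }u.$$

The interaction follows [1]. The learner publicly commits to a possibly randomized algorithm. In each of at most $T$ rounds, the arms simultaneously report vectors $x_{t,i}$ in the unit ball. The learner then pulls an arm $i_t$ and observes $\mu_{i_t}$ plus independent noise. Finally it outputs an arm $i_{\rm out}$. It *fails* if $\Delta_{i_{\rm out}}\ge\zeta$, where $\Delta_i=\max_k\mu_k-\mu_i$ and $\zeta\in(0,1]$. The best arm need not be unique.

### B. Arm Utility Function and Nash Equilibrium

Arm $i$ knows the environment and observes $x_i$ and the history of the interaction. It does not observe $\mu_i$ or its rivals' true features. A strategy $\sigma_i$ maps this information to possibly random reports.

**Definition 2 (Nash Equilibrium).** The utility of arm $i$ is $U_i(\boldsymbol\sigma)=\mathbb P(i_{\rm out}=i)$. A profile $\boldsymbol\sigma$ is a Nash Equilibrium (NE) if no arm can raise its utility by changing only its own strategy.

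All probabilities include the draw of the pairs $(x_i,\mu_i)$, so this is a Bayes–Nash equilibrium. The setting of [1] is the case where all pairs are deterministic and $\mu_i=y_i$. Our upper bound covers that case. Our lower bound uses random pairs, which is how an arm's ignorance of its own error is expressed.

Let $T^*(K,\zeta,\Psi,\delta_0)$ be the least budget for which some algorithm, in every $\Psi$-misspecified environment, has an NE and fails with probability at most $\delta_0$ at every NE. We will relate it to
$$H=\max\Big\{1,\ \sup_{m\in\mathbb N}K^{1/m}\,\Psi\Big(\frac{\zeta}{2m}\Big)\Big\}.$$

## III. THE RAFT ALGORITHM

RAFT reads one number from each arm's first report and ignores all later reports. This number, the arm's *claim*, states how high the arm believes it might score. Arm $K$ is a reserve. It competes without making a claim, and it receives the prize whenever the prize is withheld from another arm.

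---

**Algorithm 1: Rank-Adaptive sampling with a Forgiving Trigger (RAFT)**

**Input:** budget $T$, arm set $[K]$, accuracy $\zeta$, and $\delta\in(0,1/10]$.

1. **Initialize:**
$$L=\Big\lceil\log\frac K\delta\Big\rceil,\quad h=\frac{\zeta}{4L},\quad J=48L^2,\quad \tau=\Big\lceil\frac{48L}{h^2}\Big\rceil,\quad M=\Big\lfloor\frac{T}{5L\tau}\Big\rfloor.$$
Let $G=h\mathbb Z\cap[-1-h,1+h]$ and $\phi(u)=\min\{1,\max\{u,0\}/(Jh)\}$.

2. For $i<K$, let the *claim* $D_i$ be the point of $G$ nearest to twice the first coordinate of $x_{1,i}$, and draw $\omega_i\sim\mathrm{Unif}[0,1]$ independently. Set $D_K=\max G$ and $\omega_K=0$. Let $n(g)=\#\{k<K:D_k\ge g\}$, and let $n_{-i}(g)$ be the same count without arm $i$.

   To *test* arm $i$ is to pull it $\tau$ times. Its *score* $Z_i$ is the point of $G$ nearest to its average reward, and its *standing* is $S_i=\min\{D_i,Z_i\}$.

3. With probability $\delta$, test a uniformly random arm, make it the finalist, and go to Step 6.

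4. Test all arms with $\omega_i\,n(D_i)\le M+1$. If there are more than $5ML$ of them, test none and output $K$.

5. Say that $k$ is *ahead of* $i$ if $Z_k>Z_i$, or if $Z_k=Z_i$ and $k<i$. A tested arm $i$ *wins* if
$$\omega_i\,n(S_i)\le M\quad\text{and}\quad\omega_k\,n_{-i}(S_k)>M\ \text{ for every tested }k\text{ ahead of }i.\tag{1}$$
Make the winner the finalist. If no arm wins, output $K$.

6. **Output** the finalist $i$ with probability $1-\delta\phi(D_i-Z_i)$, and output $K$ otherwise.

---

### A. Partition of Budget

RAFT uses at most $5ML\tau\le T$ pulls, whatever the arms report. The arm with the $k$-th highest claim is tested in Step 4 with probability at most $(M+1)/k$. Apart from Step 3 and the cap in Step 4, a claim made by few arms therefore guarantees a test.

### B. The Forgiving Trigger

Under misspecification, even an honest arm may fall short of its claim. RAFT does not eliminate such an arm, but lowers its standing to its score. The arm stays in contention if its draw $\omega_i$ would have earned it a test at that standing. Claiming more than one's score thus brings no advantage in Step 5, and it costs at most a fraction $\delta$ of the prize in Step 6.

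At most one arm wins, because an arm satisfying the first condition in (1) violates the second condition for every arm behind it. The use of $n_{-i}$ prevents an arm from profiting by pushing its rivals down the ranking.

### C. Failure Probability Bound of RAFT

Let $\Psi_\delta=\min\{1,\Psi/\delta^2\}$, which is again a tail profile, and define
$$H^+=\sup_{m\in\mathbb N}K^{1/m}\,\Psi_\delta\Big(\frac{\zeta}{2m}-\frac{\zeta}{2L}\Big)\in[1,K].$$

**Theorem 3.** *There is an absolute constant $C$ such that the following holds in every $\Psi$-misspecified environment. If $T\ge CL^{11}H^+/\zeta^2$, then RAFT has an NE, and at every NE*
$$\mathbb P(\Delta_{i_{\rm out}}\ge\zeta)\le10\delta .$$

We choose $C$ so that the hypothesis implies
$$M\ge2080\,LJ^3H^+,\tag{2}$$
which is all that the proof uses.

**Remark 4 (Origins of $K^{1/m}$ and $\zeta/(2m)$).** Two quality levels at distance $w$ are confused when arms from both have predictions near their midpoint. This has probability about $\Psi(w/2)$. The lower level can therefore crowd the upper one out of $M$ tests only if it is about $M/\Psi(w/2)$ times as populous. The learner fails only if this happens at each of $m$ steps that together span $\zeta$. With $K$ arms in total, that requires $(M/\Psi(\zeta/(2m)))^m\le K$.

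## IV. FURTHER DISCUSSION ON GENERAL ALGORITHMS

### A. Vulnerability of Every Algorithm to Starvation

The attack in [1] exploits the geometry of one sampling rule. The next example applies to all of them.

**Example 5 (Ladder).** Fix $m\in\mathbb N$, and put $w=\zeta/m$ and $\rho=(K/4)^{1/m}$. Let $\theta^*=e_1$ and $x_i=y_ie_1$, and let the reward noise be $\mathcal N(0,1)$. The pairs $(y_i,\mu_i)$ are i.i.d. An arm has *level* $l\in\{0,\dots,m\}$ with probability $p_l\propto\rho^{-l}$, and its mean is then $u_l=-\zeta/2+lw$. With $\psi=\Psi(w/2)$, its prediction is
$$y_i=\mu_i+\begin{cases}-w/2&\text{with probability }\psi/2,\\ +w/2&\text{with probability }\psi/(16m),\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
This environment is $\Psi$-misspecified.

For illustration, take $m=2$ and $\varepsilon=\zeta/4$. The three levels hold on the order of $K$, $\sqrt K$ and $1$ arms. Many middle-level arms know their level for certain, and selecting any one of them would be a success. However, a constant fraction of the bottom-level arms assign probability of order $1/\sqrt K$ to being in the middle. Since the prize is shared among only about $\sqrt K$ middle-level arms, this small chance is worth pursuing. The learner must then search through order $\sqrt K$ hopeful arms for each good one.

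**Theorem 6.** *For every $K\ge64$, $d\ge1$, $\zeta\in(0,1]$ and tail profile $\Psi$, there is a $\Psi$-misspecified environment with the following property. If an algorithm, even one that knows the environment, has an NE with failure probability at most $1/2$, then*
$$T\ge\frac{H}{2048\,\zeta^2\log^2K}.$$

The proof is in Appendix C. It allows adaptive sampling and reports that depend on the history in every round.

### B. The Optimal Budget

**Corollary 7 (Bounded errors).** *Let $\Psi(u)=\mathbf 1(u\le\varepsilon)$, with $\varepsilon/\zeta>0$ fixed. For all large $K$ and all $\delta_0\in(0,1/2]$,*
$$T^*=\tilde\Theta\big(K^{1/\lceil\zeta/(2\varepsilon)\rceil}/\zeta^2\big),$$
*where $\tilde\Theta$ hides powers of $\log(K/\delta_0)$. For all $K$ and all $\varepsilon\ge0$, we also have $T^*=\tilde O(K^{2\varepsilon/\zeta}/\zeta^2)$.*

The factor $K$ is thus necessary exactly when $\varepsilon\ge\zeta/2$. It drops to $\sqrt K$ for $\varepsilon\in[\zeta/4,\zeta/2)$, to $K^{1/3}$ for $\varepsilon\in[\zeta/6,\zeta/4)$, and so on.

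**Corollary 8 (Sub-Gaussian errors).** *Let $\Psi(u)=e^{-u^2/(2s^2)}$ and fix $\delta_0\in(0,1/2]$. For all $s>0$ and $K\ge64$,*
$$T^*=\tilde\Theta\Big(\zeta^{-2}\max_{m\in\mathbb N}K^{1/m}e^{-\zeta^2/(8s^2m^2)}\Big).$$
*In particular, if $s^2=\zeta^2/(2\gamma\log K)$ with $\gamma>0$ fixed, then $\zeta^2T^*=K^{\alpha(\gamma)+o(1)}$, where*
$$\alpha(\gamma)=\max_{m\in\mathbb N}\Big(\frac1m-\frac{\gamma}{4m^2}\Big)>0 .$$
*This exponent is already necessary when $y_i$ is $\mu_i+\mathcal N(0,s^2)$, clipped to $[-1,1]$.*

The function $\alpha$ is piecewise linear, with breakpoints at $\gamma=4m(m+1)/(2m+1)$. Both corollaries are proved in Appendix D.

### C. Comparison against Baselines

**Table I. Budgets at constant failure probability and fixed $\varepsilon/\zeta$**

| Algorithm | Misspecification | Budget |
|---|---|---|
| MESHA [1] | none | $\tilde O(Kd^2/\zeta^2)$ |
| Median Elimination [2] | arbitrary | $O(K/\zeta^2)$ |
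| RAFT | at most $\varepsilon$ | $\tilde O(K^{1/\lceil\zeta/(2\varepsilon)\rceil}/\zeta^2)$ |
| Any algorithm | at most $\varepsilon$ | $\tilde\Omega(K^{1/\lceil\zeta/(2\varepsilon)\rceil}/\zeta^2)$ |

**Comparison with honest arms.** Suppose that the arms disclose $y_i$ and the learner outputs the largest. For $\varepsilon<\zeta/2$ this never fails. In the setting of Corollary 8 it fails with probability at most $K^{-\gamma\eta^2}+K^{1-\gamma(1-\eta)^2}$ for any $\eta\in(0,1)$. This tends to zero if $\gamma>1$ and $\eta$ is small. In these regimes the whole budget is a cost of incentives. At $\gamma=2$, for example, honest arms need no pulls and strategic arms need about $\sqrt K/\zeta^2$.

**Comparison with optimal design.** With honest features, optimal design amplifies the error $\varepsilon$ by $O(\sqrt d)$ [4]. With strategic arms, $H\ge K^{\varepsilon/\zeta}$ for $\zeta\ge2\varepsilon$. Theorem 6 and Corollary 7 then show that a budget of $\mathrm{polylog}(K)/\zeta^2$ suffices if and only if $\zeta=\Omega(\varepsilon\log K/\log\log K)$, whatever the dimension.

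## V. PROOF SKETCH OF THEOREM 3

We do not compute the equilibria of RAFT, which may be mixed and asymmetric. We use only the fact that three particular deviations are unprofitable. The lemmas below assume (2) and are proved in Appendix B.

Draw $\tau$ rewards for every arm in advance, so that untested arms also have scores. In the *idealized game*, each arm's average noise is clipped to $[-h/2,h/2]$ and the cap in Step 4 is removed. Then $|Z_i-\mu_i|\le h$ always. Put $\beta=e^{-5L}$.

**Lemma 9.** *Under any profile, the outputs of the real and idealized games agree with probability at least $1-\beta$. Hence, at an NE of RAFT, no deviation gains more than $2\beta$ in the idealized game.*

Fix an NE and work in the idealized game. Sums over $i$ range over $i<K$. An arm $k$ not tested in Step 4 has $\omega_kn_{-i}(S_k)>M$ for all $i$, so the word "tested" can be dropped from Step 5.

For grid points $g\le z$, let $W_i(g,z)$ indicate that arm $i$ would win with standing $g$ and score $z$. It depends only on $\omega_i$ and on the rivals of $i$, and it is nondecreasing in $g$. Define
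$$v_i(g,z)=\frac\delta K+(1-\delta)\,\mathbb E\,W_i(g,z),\qquad v_i(z)=v_i(z,z),\qquad V_i=\mathbb E\,v_i(Z_i).$$
By independence, whatever strategy arm $i<K$ uses, its utility is
$$\mathbb E\big[v_i(S_i,Z_i)\,\big(1-\delta\phi(D_i-Z_i)\big)\big].\tag{4}$$

Say that arm $i$ *underclaims* if $W_i(Z_i,Z_i)=1$ but $W_i(S_i,Z_i)=0$. The first deviation is to claim $\max G$.

**Lemma 10.** *We have $\sum_iV_i\le2$, and the expected number of arms that underclaim is at most $4\delta$.*

Let $B=\{k\in[K]:\omega_kn(S_k)\le M+1\}$, which contains $K$. Let $b$ be the arm of $B$ that is ahead of all others in $B$. Let $a$ be the largest grid point with $\mathbb P(Z_b\ge a)>1-\delta$, so that $a$ is the score that RAFT reliably secures.

Put $N(g)=\mathbb E\,n(g)$, and call $g\in G$ *crowded* if $N(g)\ge M/4$. Every grid point below a crowded point is crowded. For crowded $g$, define
$$c(g)=\begin{cases}K,&g\le a,\\ 260\,L\,N(g)/M,&g>a.\end{cases}$$
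Above $a$, few arms can actually reach a crowded score, and reaching it is valuable.

**Lemma 11.** *For crowded $g$, we have $v_i(g)\ge\delta/c(g)$ for all $i<K$, and $\sum_i\mathbb P(Z_i\ge g)\le c(g)$.*

The crowd must therefore come from below. The other two deviations lower an arm's claim, and they show how large its source must be.

**Lemma 12.** *For every crowded $g>a$ there is a grid point $l<g$ with*
$$c(l)\,\Psi_\delta\Big(\frac{g-l}2-h\Big)\ge H^+c(g).$$

Iterating Lemma 12 shows that every crowded point is below $a+\zeta-2h$. If the highest score is crowded, the secured score $a$ is good enough. If it is not crowded, Lemma 10 shows that the highest-scoring arm wins with high probability.

## VI. CONCLUSION AND FUTURE DIRECTIONS

The cost of strategic BAI is governed by how accurately the arms can predict their own rewards. For bounded and sub-Gaussian errors we have determined this cost up to logarithmic factors. To that precision, the best equilibrium of an algorithm that knows the hard environment is no better than the worst equilibrium of RAFT.

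Several questions remain. First, we have not optimized constants or logarithms, and the gain over feature-agnostic algorithms is asymptotic in $K$. Second, the budget of RAFT is polylogarithmic in $1/\delta$ for bounded errors and polynomial in $1/\delta$ for sub-Gaussian errors, and we have not determined the optimal dependence. Finally, both proofs use independence across arms, and the answer may change when arms hold information about one another.

## APPENDIX A: USEFUL FACTS

**Fact A (Chernoff bounds).** Let $X$ be a sum of independent Bernoulli variables with mean $\nu$. Markov's inequality applied to $2^{\pm X}$ gives $\mathbb P(X\ge u)\le e^{\nu}2^{-u}$ and $\mathbb P(X\le u)\le e^{-\nu/2}2^{u}$.

**Fact B (Milgrom and Weber [15]).** A Bayesian game with finitely many players, finite action sets, independent types in Polish spaces and bounded measurable payoffs has an equilibrium in randomized strategies.

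**Fact C (Change of measure).** Consider two unit-variance Gaussian bandits that differ only in the mean of arm $i$, by at most $\zeta$. Let $\mathbb P$ and $\mathbb P'$ be the laws that a randomized policy induces on them, and let $T_i$ count the pulls of $i$. Then for every event $A$,
$$\tfrac{\zeta^2}{2}\,\mathbb E\,T_i\ \ge\ \mathrm{KL}(\mathbb P\|\mathbb P')\ \ge\ \big(\sqrt{\mathbb P(A)}-\sqrt{\mathbb P'(A)}\big)^2 .$$
The first inequality is the divergence decomposition [16, Lemma 15.1]. The second follows from data processing and the bound of squared Hellinger distance by relative entropy.

## APPENDIX B: PROOF OF THEOREM 3

We repeatedly use $L\ge3$, $K/\delta\le e^L$ and $e^{-M/4}\le\delta/4$. The tuples $(y_i,\mu_i,D_i,Z_i,\omega_i)$ are independent across arms.

**Proof of Lemma 9.** Some arm's average noise exceeds $h/2$ in absolute value with probability at most $2Ke^{-\tau h^2/8}\le2Ke^{-6L}\le\beta/2$.

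For any claims, $\sum_i1/n(D_i)\le1+\log K\le L$. Given the claims, the number of arms $i<K$ selected in Step 4 is therefore a sum of independent Bernoulli variables with mean at most $2ML$. By Fact A, it reaches $5ML$ with probability at most $e^{-ML}\le\beta/2$. Outside these two events the games coincide. ∎

**Proof of Lemma 10.** By (4), always claiming $\max G$ yields at least $(1-\delta)V_i$. Writing $U_i$ for the idealized equilibrium utility, we get
$$(1-\delta)V_i\le U_i+2\beta\le\mathbb E\,v_i(S_i,Z_i)+2\beta .$$
Since $\sum_iU_i\le1$ and $2K\beta\le\delta$, the first inequality gives $\sum_iV_i\le2$. The second then gives
$$\sum_i\big(V_i-\mathbb E\,v_i(S_i,Z_i)\big)\le3\delta .$$
The left side equals $1-\delta$ times the expected number of arms that underclaim. ∎

**Proof of Lemma 11.** Both statements are immediate for $g\le a$. Let $g>a$ and $N=N(g)\ge M/4$. By the definition of $a$, we have $\mathbb P(Z_b<g)\ge\delta$.

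Let $E_i$ be the event that $n_{-i}(g)<9N$ and that every $k\ne i$ with $Z_k\ge g$ has $\omega_kn_{-i}(S_k)>M$. This event depends only on the rivals of $i$. Its second condition holds whenever $Z_b<g$. Its first condition fails with probability at most $e^N2^{-9N}\le\delta/4$. Hence $\mathbb P(E_i)\ge3\delta/4$. Moreover,
$$E_i\ \text{ and }\ \omega_i\le\frac M{10N}\quad\Longrightarrow\quad W_i(z,z)=1\ \text{ for all }z\ge g.\tag{5}$$
It follows that $v_i(g)\ge(1-\delta)\frac{3\delta}4\frac M{10N}\ge\delta/c(g)$.

For the second statement, let $g'\le g$ be the lowest grid point with $N(g')\le100N$. Write $\sum_i\mathbb P(Z_i\ge g)=P_1+P_2$, where
$$P_1=\sum_i\mathbb P(Z_i\ge g,\ D_i\ge g'),\qquad P_2=\sum_i\mathbb P(Z_i\ge g,\ D_i<g').$$

*Bounding $P_1$.* By Fact A, $n(g')<200N$ except with probability $\delta/4$. When this holds, any arm with $Z_i\ge g$, $D_i\ge g'$ and $\omega_i\le M/(200N)$ belongs to $B$ and forces $Z_b\ge g$. These per-arm events are independent, so
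$$\delta\le\mathbb P(Z_b<g)\le\frac\delta4+\exp\Big(-\frac{P_1M}{200N}\Big).$$
Thus $P_1\le200LN/M$.

*Bounding $P_2$.* If $g'=\min G$, then $P_2=0$. Otherwise $N(g'-h)>100N$, so $\mathbb E\,n_{-i}(g'-h)\ge99N$. By Fact A, $n_{-i}(g'-h)>20N$ except with probability $\delta/4$. This inequality and $E_i$ therefore hold together with probability at least $\delta/2$, independently of $(D_i,Z_i,\omega_i)$.

Suppose that they hold, that $Z_i\ge g$ and $D_i<g'$, and that $M/(20N)<\omega_i\le M/(10N)$. Then $W_i(Z_i,Z_i)=1$ by (5), while $\omega_in(S_i)>M$. So arm $i$ underclaims, and Lemma 10 gives
$$P_2\cdot\frac\delta2\cdot\frac M{20N}\le4\delta .$$
Thus $P_2\le160N/M\le60LN/M$, and $P_1+P_2\le c(g)$. ∎

**Proof of Lemma 12.** Put $R=Jh=12L\zeta$. We treat separately the claims that exceed the score by more than $R$ and by at most $R$.

*Large overclaims.* Since $g$ is crowded, (2) gives $K\ge M/4\ge eH^+\ge eK\Psi(\zeta/2)$. Hence $\Psi(\zeta/2)\le1/e$. Log-concavity and $\Psi(0)=1$ then give $\Psi(u)\le e^{-2u/\zeta}$ for $u\ge\zeta/2$. So the event $A_i=\{|y_i-Z_i|\le R/4\}$ fails with probability at most $\Psi(R/4-h)\le\beta$.

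Let arm $i$ deviate to the claim $\min\{D_i,\ h\lceil(y_i+R/4)/h\rceil\}$, which lies in $G$. On $A_i$, its standing is unchanged and the value of $\phi$ does not increase. If also $D_i-Z_i>R$, that value falls from $1$ to at most $1/2+1/J\le3/4$. Off $A_i$, the arm loses at most $1$. Since $v_i\ge\delta/K$, equation (4) and Lemma 9 give
$$\frac{\delta^2}{4K}\,\mathbb P(A_i,\ D_i-Z_i>R)\le3\beta .$$
Consequently,
$$\sum_i\mathbb P(D_i-Z_i>R)\le K\beta+\frac{12K^2\beta}{\delta^2}\le13e^{-3L}\le1.\tag{6}$$

*Small overclaims.* Fix grid points $l<g\le j$ with $j-l\le R$. Note that $l$ is crowded. Put $t=(l+j)/2$ and $\psi=\Psi((j-l)/2-h)$.

Each of the events $\{Z_i=l,\ y_i\ge t\}$ and $\{Z_i\ge j,\ y_i<t\}$ implies $|y_i-\mu_i|\ge(j-l)/2-h$. Since $y_i$ and $Z_i$ are independent given $\mu_i$,
$$v_i(l)\,\mathbb P(Z_i=l,\ y_i\ge t)\le\psi V_i,\qquad\mathbb E\big[v_i(Z_i)\mathbf 1(Z_i\ge j,\ y_i<t)\big]\le\psi V_i.\tag{7}$$

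Let arm $i$ deviate by claiming $j-h$ whenever $D_i=j$ and $y_i<t$. In (4), this has the following effects.

- If $Z_i\ge j$, the arm loses at most $v_i(Z_i)$.
- If $Z_i<j$, its standing is unchanged and it loses nothing.
- If $Z_i=l$, it gains $\delta v_i(l)/J$.

Lemma 9 and (7) therefore give
$$\frac\delta J\,v_i(l)\,\mathbb P(D_i=j,\ Z_i=l,\ y_i<t)\le\psi V_i+2\beta .$$
Combining this with the first bound in (7), we obtain
$$\mathbb P(D_i=j,\ Z_i=l)\le\frac{2J\psi V_i}{\delta\,v_i(l)}+\frac{2J\beta}{\delta\,v_i(l)}.$$
Use $v_i(l)\ge\delta/c(l)$ in the first term and $v_i(l)\ge\delta/K$ in the second. By Lemma 10, the sum over $i$ is at most $4Jc(l)\psi/\delta^2+J$. By Lemma 11, it is also at most $c(l)$. Since $j\ge g$, we conclude that
$$\sum_i\mathbb P(D_i=j,\ Z_i=l)\le4J\,c(l)\,\Psi_\delta\Big(\frac{g-l}2-h\Big)+J.\tag{8}$$

*Counting the crowd.* An arm with $D_i\ge g$ has $Z_i\ge g$, or is counted in (6), or is counted in (8) for one of at most $J^2$ pairs $(l,j)$. Hence
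$$N(g)\le c(g)+1+J^3+4J^3\max_{l<g}c(l)\,\Psi_\delta\Big(\frac{g-l}2-h\Big).$$
By (2) and $N(g)\ge M/4$, each of $c(g)$ and $1+J^3$ is at most $N(g)/4$. The maximum is therefore at least
$$\frac{N(g)}{8J^3}=\frac{M\,c(g)}{2080LJ^3}\ge H^+c(g).\qquad∎$$

**Proof of Theorem 3.** Only the first-round claims affect the outcome, and they lie in the finite set $G$. An NE therefore exists by Fact B. Fix any NE.

*Every crowded point is below $a+\zeta-2h$.* Suppose that $g_0\ge a+\zeta-2h$ is crowded. Apply Lemma 12 repeatedly to obtain $g_0>g_1>\dots>g_m$, stopping at the first $g_m\le a$. We have $c(g_m)=K$ and $c(g_0)\ge65L>1$. Multiplying the $m$ inequalities gives
$$(H^+)^m<K\prod_{r=1}^m\Psi_\delta\Big(\frac{g_{r-1}-g_r}2-h\Big)\le K\,\Psi_\delta\Big(\frac{g_0-g_m}{2m}-h\Big)^m\le K\,\Psi_\delta\Big(\frac\zeta{2m}-2h\Big)^m .$$
The second inequality uses log-concavity and the third uses monotonicity. Since $2h=\zeta/(2L)$, this contradicts the definition of $H^+$.

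*Failure event analysis.* Condition on all claims, all scores and the set $B$. If $b<K$, then $\omega_b$ is uniform on $[0,\min\{1,(M+1)/n(S_b)\}]$, and if $b=K$, then $\omega_b=0$. So $\omega_bn(S_b)\le M$ with probability at least $M/(M+1)$. In that case $b$ wins, because the arms ahead of it lie outside $B$.

We exclude the following events.

| Event | Probability at most |
|---|---|
| The real and idealized outputs differ | $\delta$ |
| The lottery in Step 3 is used | $\delta$ |
| The prize is withheld in Step 6 | $\delta$ |
| Arm $b$ does not win | $\delta$ |
| $Z_b<a$ | $\delta$ |
| $n(g)\ge M$ at the lowest uncrowded $g$, if there is one | $e^{M/4}2^{-M}\le\delta$ |
| Some arm underclaims | $4\delta$ |

With probability at least $1-10\delta$ none of them occurs, and the output is $b$. Let $i^\circ$ be the arm ahead of all others. Then $\Delta_b\le Z_{i^\circ}-Z_b+2h$.

If $Z_{i^\circ}$ is crowded, then $Z_{i^\circ}<a+\zeta-2h\le Z_b+\zeta-2h$, so $\Delta_b<\zeta$.

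If $Z_{i^\circ}$ is not crowded, we show that $b=i^\circ$. This is clear if $i^\circ=K$, since $K\in B$. Otherwise $1+n_{-i^\circ}(Z_{i^\circ})\le M$, so $W_{i^\circ}(Z_{i^\circ},Z_{i^\circ})=1$. As $i^\circ$ does not underclaim, it wins, and the winner is unique. Hence $b=i^\circ$ and $\Delta_b\le2h<\zeta$. ∎

## APPENDIX C: PROOF OF THEOREM 6

Consider Example 5 with $\rho\ge2$, but allow the prediction of a level-$l$ arm to have an arbitrary density $f_l$ with respect to a common measure $\nu$ on $[-1,1]$. Fix an algorithm and an NE $\boldsymbol\sigma$ with failure probability at most $1/2$. Put $\kappa=1/(8m)$. In this appendix, sums over $i$ range over $[K]$.

Consider the experiment in which arm $i$ has mean $u_l$ and follows $\sigma_i$ as though its prediction were $y$. Its rivals are drawn from the environment and follow $\boldsymbol\sigma_{-i}$. Let $\pi_i(y,l)$ be the probability that $i$ is output, let $T_i(y,l)$ be its expected number of pulls, and put $\Pi(y,l)=\sum_i\pi_i(y,l)$. We record four relations.

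First, arm $i$ may always act as though its prediction were $y$, which yields $\sum_lp_l\pi_i(y,l)$. The equilibrium utilities sum to $1$, so
$$\sum_lp_l\,\Pi(y,l)\le1\qquad\text{for every }y.\tag{9}$$

Second, $p_0\ge1/2$ and $Kp_m=4p_0\ge2$. Some arm therefore has level $m$, except with probability $e^{-2}<1/4$. When one does, outputting a level-$0$ arm is a failure. So the output has positive level with probability at least $1/4$, that is,
$$\sum_{j\ge1}\int p_j\,\Pi(y,j)f_j(y)\,d\nu(y)\ge\frac14.$$
Hence there are $j\ge1$ and $y'$ with
$$p_j\,\Pi(y',j)\ge2\kappa.\tag{10}$$

Third, an arm may act as though its prediction were $y'$ on any chosen set of predictions. No such deviation is profitable. Summing over the arms, we obtain, for $\nu$-almost every $y$,
$$\sum_lp_lf_l(y)\,\Pi(y,l)\ge\sum_lp_lf_l(y)\,\Pi(y',l)\ge2\kappa f_j(y).\tag{11}$$

Fourth, given the rivals' pairs, the learner and all the arms' strategies together form one randomized policy. This policy is the same in the experiments $(y,l)$ and $(y,l')$, and so is the law of the rivals' pairs. The chain rule for relative entropy and Fact C give $\frac{\zeta^2}2T_i(y,l')\ge(\sqrt{\pi_i(y,l)}-\sqrt{\pi_i(y,l')})^2$. Summing over $i$ and using the triangle inequality in $\mathbb R^K$, we find that
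$$\Pi(y,l)\ge4\,\Pi(y,l')\quad\Longrightarrow\quad\sum_iT_i(y,l')\ge\frac{\Pi(y,l)}{2\zeta^2}.\tag{12}$$

**Lemma 13.** *Let $\rho\ge32m+1$. Suppose that for each $j\in[m]$ there is a set $Y_j$ with $\int_{Y_j}f_{j-1}\,d\nu\ge q$, on which*
$$f_j>0,\qquad f_l\le\kappa f_j\ \text{ for }l<j,\qquad f_l\le f_j\ \text{ for }l>j .$$
*Then $T\ge q\rho/(32m\zeta^2)$.*

*Proof.* Take $j$ from (10), and let $y\in Y_j$ satisfy (11). By (9), the levels $l<j$ contribute at most $\kappa f_j(y)$ to the left side of (11). Therefore $\sum_{l\ge j}p_l\Pi(y,l)\ge\kappa$. Since $\sum_{l\ge j}p_l\le p_{j-1}/(\rho-1)$, some $l\ge j$ satisfies
$$\Pi(y,l)\ge\frac{\kappa(\rho-1)}{p_{j-1}}\ge\frac4{p_{j-1}}\ge4\,\Pi(y,j-1),$$
where the last step uses (9). Apply (12) with $l'=j-1$, and count only the pulls of level-$(j-1)$ arms with predictions in $Y_j$:
$$T\ge p_{j-1}\int_{Y_j}f_{j-1}(y)\sum_iT_i(y,j-1)\,d\nu(y)\ge\frac{q\kappa(\rho-1)}{2\zeta^2}\ge\frac{q\rho}{32m\zeta^2}.\qquad∎$$

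**Proof of Theorem 6.** Suppose first that $H>64\log^2K$. The terms of $H$ with $m>\log K$ are at most $e$, so the supremum is attained at some $m\le\log K$. Use Example 5 with this $m$. Then
$$\rho\ge K^{1/m}/4\ge H/4>16\log^2K\ge32m+1.$$
Let $\nu$ be counting measure on the possible predictions, and let $Y_j=\{u_j-w/2\}$. By (3), on $Y_j$ we have $f_j=\psi/2$ and $f_{j-1}=\kappa\psi/2$, and all other densities vanish. Lemma 13 with $q=\psi/(16m)$ gives
$$T\ge\frac{\psi K^{1/m}}{2048\,m^2\zeta^2}\ge\frac{H}{2048\,\zeta^2\log^2K}.$$

Now suppose that $H\le64\log^2K$. Take $m=1$ and $y_i=\mu_i$, which is $\Psi$-misspecified for every $\Psi$. Here $\rho=K/4\ge16$. By (10) and (9),
$$\Pi(y',1)\ge\frac{\rho}{4p_0}\ge\max\Big\{\frac K{16},\ 4\,\Pi(y',0)\Big\}.$$
Each $T_i(y',0)$ is at most $T$, so (12) gives $KT\ge K/(32\zeta^2)$. Thus $T\ge1/(32\zeta^2)\ge H/(2048\zeta^2\log^2K)$. ∎

## APPENDIX D: PROOFS OF THE COROLLARIES

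We apply Theorem 3 with $\delta=\delta_0/10$, together with Theorem 6. It remains to compare $H^+$ with $H$.

**Proof of Corollary 7.** Let $m_0=\lceil\zeta/(2\varepsilon)\rceil$, so that $H=K^{1/m_0}$. Here $\Psi_\delta=\Psi$, and the $m$-th term of $H^+$ is nonzero exactly when $1/m\le2\varepsilon/\zeta+1/L$. This gives $H^+\le eK^{2\varepsilon/\zeta}$ for all $\varepsilon\ge0$. It also gives $H^+=H$ if $m_0=1$ or if
$$\frac1L<\frac1{m_0-1}-\frac{2\varepsilon}\zeta .$$
The right side is positive and depends only on $\varepsilon/\zeta$, so the inequality holds for all large $K$. ∎

**Proof of Corollary 8.** The terms of $H^+$ with $m\ge L/2$ are at most $e^2$. For $\eta=m/L<1/2$, the inequality $(1-\eta)^2\ge1-2\eta$ gives
$$K^{1/m}\Psi\Big((1-\eta)\frac\zeta{2m}\Big)\le K^{2/L}\Big(K^{1/m}\Psi\Big(\frac\zeta{2m}\Big)\Big)^{1-2\eta}\le e^2H .$$
Hence $H^+\le e^2H/\delta^2$. Substituting $s^2=\zeta^2/(2\gamma\log K)$ gives $H=K^{\alpha(\gamma)}$.

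For the last statement, fix an $m$ attaining $\alpha(\gamma)$, and replace (3) by clipped Gaussian predictions. This environment is $\Psi$-misspecified. Take
$$Y_j=\Big[u_j-\frac w2+\frac{s^2}w\log\frac1\kappa,\ u_j\Big]\subset(-1,1).$$
The Gaussian likelihood ratios on $Y_j$ satisfy the conditions of Lemma 13, and $\rho\ge32m+1$ for large $K$. With $\bar\Phi$ denoting the standard normal tail, we may take
$$q=\bar\Phi\Big(\frac w{2s}+\frac sw\log\frac1\kappa\Big)-\bar\Phi\Big(\frac ws\Big)=K^{-\gamma/(4m^2)-o(1)} .$$
Lemma 13 now gives $\zeta^2T\ge K^{\alpha(\gamma)-o(1)}$. ∎
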